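# Brauer's Equivariant Layers for the Isometry Group of Every Non-Degenerate Bilinear Form

Claude

*Autonomous unpublished manuscript*

## Abstract

Pearce-Crump found spanning sets for the linear equivariant maps between tensor powers of $\mathbb R^n$ for $O(n)$, $SO(n)$ and $Sp(n)$, which are defined by symmetric or skew-symmetric forms. We remove the symmetry assumption. For every non-degenerate bilinear form, and every group between its isometry group and the identity component of that group, we give an explicit finite spanning set in all dimensions and tensor orders. The matrices are indexed by Brauer diagrams with polynomial edge labels and hidden vertices. The result includes the centralisers of all nilpotent elements in orthogonal and symplectic groups, whereas the theorem of Luo and Xiao requires a normal orbit closure. The main step is to show that every irreducible component of the Kraft–Procesi variety is normal.

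## 1. Introduction

To build a neural network that respects a symmetry group, one needs to know which weight matrices commute with the group. For layers that are tensor powers of $\mathbb R^n$, Pearce-Crump (2023), following Brauer (1937), described these matrices by diagrams when the group is $O(n)$, $SO(n)$ or $Sp(n)$.

Physical systems often carry a symmetric form and a skew-symmetric form at the same time. Examples are the Minkowski metric with a constant electromagnetic field, and a symplectic form with a quadratic Hamiltonian. The linear symmetries are then the isometries of the sum of the two forms, which is neither symmetric nor skew-symmetric. Such a group need not be reductive, so its tensor powers need not split into irreducible representations.

Two approaches are available for these groups. One can solve the equivariance equations numerically for each tensor order (Finzi et al., 2021). Alternatively, one can decorate the edges of Brauer diagrams with powers of a matrix. Luo and Xiao (2016) showed that decorated diagrams suffice for the centraliser of a nilpotent matrix whose orbit closure is normal. Without that hypothesis they do not suffice, and we identify the missing layers.

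Our contributions are the following.

1. We give an explicit spanning set for the isometry group of every non-degenerate bilinear form, and for every subgroup containing its identity component (Theorem 4.4). The three spanning sets of Pearce-Crump are special cases.
2. We prove a first fundamental theorem for all orthogonal and symplectic nilpotent centralisers, with no normality hypothesis (Theorem C.1). It rests on the normality theorem B.7.
3. We extend the spanning set to degenerate forms whose left and right radicals agree (Theorem 4.5).
4. We show that the new diagrams are needed in every case that the normality hypothesis excludes (Appendix E).

## 2. Preliminaries

The main text is over $\mathbb R$. We write $[n]=\{1,\dots,n\}$ and denote the standard basis by $\mathbf e_1,\dots,\mathbf e_n$. A subgroup $\Gamma\subseteq GL(n)$ acts diagonally on each tensor power. The learnable linear layers from order $k$ to order $l$ form the space
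$$\operatorname{Hom}_\Gamma\big((\mathbb R^n)^{\otimes k},(\mathbb R^n)^{\otimes l}\big)=\{\phi:\ \phi\, g^{\otimes k}=g^{\otimes l}\phi\ \text{ for all } g\in\Gamma\}.$$
Their rows and columns are indexed by $I\in[n]^l$ and $J\in[n]^k$. The identity component of a Lie group $G$ is written $G^\circ$.

## 3. The Groups $G(b)$

Let $B$ be any invertible real $n\times n$ matrix, and put
$$b(x,y)=x^\top By,\qquad G(b)=\{g\in GL(n):g^\top Bg=B\}.$$
The *asymmetry* of $b$ is $\sigma=B^{-1}B^\top$. It satisfies $b(y,x)=b(x,\sigma y)$. It follows that $\sigma$ preserves $b$ and commutes with $G(b)$.

Let $P(t)$ be the minimal polynomial of $\sigma$. For $\eta=\pm1$, write
$$P(t)=(t-\eta)^{\nu_\eta}P_\eta(t),\qquad P_\eta(\eta)\ne0 .$$

**Definition 3.1.** A *colour* is an integer $c\ge0$ such that $c<\nu_\eta$, where $\eta=(-1)^c$. For each colour, set
$$f_c(t)=(t-\eta)^cP_\eta(t),\qquad n_c=\operatorname{rank}f_c(\sigma).$$
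Fix vectors $w_{c,1},\dots,w_{c,n_c}$ whose classes form a basis of $\mathbb R^n/\ker f_c(\sigma)$. For $g\in G(b)$, let $\chi_c(g)$ be the determinant of $g$ on this quotient. For a set $A$ of colours, let $\chi_A=\prod_{c\in A}\chi_c$.

One may take the $w_{c,h}$ to be the standard basis vectors indexed by the pivot columns of $f_c(\sigma)$.

## 4. A Spanning Set for $\operatorname{Hom}_\Gamma((\mathbb R^n)^{\otimes k},(\mathbb R^n)^{\otimes l})$

**Definition 4.1.** A *$(k,l)$-diagram for $b$*, with colour set $A$, consists of the following.

1. There are $l$ top vertices and $k$ bottom vertices, called *visible*, and $n_c$ *hidden* vertices of each colour $c\in A$. We order the vertices as top, then bottom, then hidden by increasing colour.
2. There is a perfect matching on all of these vertices.
3. Each edge has a label $t^af(t)$ of degree less than $\deg P$, with $a\ge0$. Here $f$ is the least common multiple of the $f_c$ over the colours of the hidden endpoints of the edge, and $f=1$ if there are none.

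There are finitely many such diagrams.

**Definition 4.2.** Let $\alpha$ be a diagram, and let $f_{xy}$ be the label of its edge $\{x<y\}$. Define the matrix $E_\alpha$ by
$$(E_\alpha)_{I,J}=\sum_{(\pi_c)\in\prod_{c\in A}S_{n_c}}\ \prod_{c\in A}\operatorname{sgn}\pi_c\prod_{\{x<y\}}b\big(u_x,f_{xy}(\sigma)u_y\big).\tag{1}$$
Here $u_x=B^{-1}\mathbf e_{i_h}$ at the $h$-th top vertex, $u_x=\mathbf e_{j_h}$ at the $h$-th bottom vertex, and $u_x=w_{c,\pi_c(h)}$ at the $h$-th hidden vertex of colour $c$.

**Definition 4.3.** A set $A$ of colours is *even* if the following holds. Whenever $\sigma$ has a Jordan block of size $i$ with eigenvalue $(-1)^{i-1}$, the set $A$ contains an even number of the integers $i-1,i-3,i-5,\dots$.

**Theorem 4.4 (Spanning set when $b$ is non-degenerate).** *Let $b$ be any non-degenerate bilinear form on $\mathbb R^n$, and let $\Gamma$ be a group with $G(b)^\circ\subseteq\Gamma\subseteq G(b)$. For all $k,l\ge0$, the space $\operatorname{Hom}_\Gamma((\mathbb R^n)^{\otimes k},(\mathbb R^n)^{\otimes l})$ is spanned by the matrices $E_\alpha$, where $\alpha$ runs over the $(k,l)$-diagrams whose colour set $A$ satisfies $\chi_A|_\Gamma=1$.*

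*For the three principal choices of $\Gamma$, the permitted colour sets are as follows.*

1. *For $G(b)^\circ$, every $A$ is permitted.*
2. *For $G(b)$, the even sets are permitted.*
3. *For $G(b)\cap SL(n)$, the even sets are permitted, together with their symmetric differences with $\{0\}$ if $0$ is a colour.*

The isometry group $G(b)$ also makes sense when $b$ is degenerate. The next theorem covers, among others, all non-zero degenerate symmetric and skew-symmetric forms.

**Theorem 4.5 (Spanning set when $b$ has a radical).** *Suppose that the left and right radicals of $b$ both equal $R$, where $0\ne R\ne\mathbb R^n$. Let $\bar b$ be the induced form on $\mathbb R^n/R$. Let $G(b)^\circ\subseteq\Gamma\subseteq G(b)$, and let $\bar\Gamma$ be the image of $\Gamma$ in $G(\bar b)$. Then $\operatorname{Hom}_\Gamma((\mathbb R^n)^{\otimes k},(\mathbb R^n)^{\otimes l})$ is zero if $l>k$. Otherwise it is spanned by the maps*
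$$v_1\otimes\dots\otimes v_k\longmapsto T(\bar v_{\pi(l+1)},\dots,\bar v_{\pi(k)})\;v_{\pi(1)}\otimes\dots\otimes v_{\pi(l)},\tag{2}$$
*where $\pi\in S_k$, and $T=E_\alpha$ for a $(k-l,0)$-diagram $\alpha$ for $\bar b$ with $\chi_A|_{\bar\Gamma}=1$.*

Both theorems are proved in Appendices A–D.

## 5. Adding Features, Biases and Local Symmetries

These are handled as in Pearce-Crump (2023). For feature channels, tensor each spanning matrix with the matrix units on the channels. The admissible biases are the case $k=0$. For a direct product of groups acting on an external tensor product, take Kronecker products of the spanning matrices for the factors.

## 6. Related Work

For the classical groups, the spanning sets have been refined to bases by Baik and Rains (2001), Rubey and Westbury (2015), and Erickson and Hunziker (2024). Shao et al. (2025) construct orthogonal bases from Clebsch–Gordan matrices. All of these results concern reductive groups. The decomposition of a general bilinear form by its asymmetry is classical; see Riehm (1974) and, for the structure of $G(b)$, Szechtman (2013).

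The closest results concern nilpotent centralisers. Vust's theorem, proved in Kraft and Procesi (1979), treats the general linear group. Luo and Xiao (2016, Theorem 2.10) treat the centraliser of a nilpotent $e$ in $O(V)$ or $Sp(V)$. They show that its commutant on $V^{\otimes k}$ is generated by the Brauer algebra and the copies of $e$, provided that the orbit closure of $e$ is normal. This is the span of our diagrams without hidden vertices. We follow these authors in extending an invariant tensor to an equivariant polynomial map, but we make the extension on a different variety.

That variety is a component of the complete intersection $Z$ of Kraft and Procesi (1982), who used $Z$ to study the normality of orbit closures. Lemmas B.1–B.4 recover facts from their work, and we include proofs in the form that we need. The isotropy argument in Lemma B.3 is modelled on that for nilpotent quiver varieties (Lusztig, 1991). Lemma B.6 is a standard symplectic slice lemma (see Losev, 2006), and such slices were used to prove normality by Crawley-Boevey (2003). Sommers (2005) settled the very even orbit closures that Kraft and Procesi left open. To our knowledge, Theorems B.7 and C.1 and the resulting spanning sets are new.

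## 7. Limitations, Discussion, and Future Work

The matrices $E_\alpha$ are usually linearly dependent, and we do not select a basis. Formula (1) is a definition and is not intended as an efficient algorithm. We do not study activation functions or report experiments.

Degenerate forms with different left and right radicals are only partly covered. For $t\ne\pm1$, the matrices $B$ and $B+tB^\top$ have the same isometry group, so it is enough that one of these matrices satisfies our hypotheses. We leave the remaining singular forms open.

## 8. Conclusion

Brauer's description of equivariant layers extends to every non-degenerate bilinear form. Edge labels account for the asymmetry of the form. Hidden vertices, which generalise the determinant used for $SO(n)$, supply all of the remaining layers.

## Appendix A. Results Used from the Literature

Appendices A–C are over $\mathbb C$. We write $G(W)$ for the isometry group of a space $W$ with a non-degenerate symmetric or skew-symmetric form.

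**(F1) First fundamental theorems** (Goodman and Wallach, 2009). The multilinear invariants of $G(W)$ are spanned by products of the form over perfect matchings. For $SO(W)$, one also allows a single determinant factor. The multilinear invariants of vectors and covectors under $GL(W)$ are spanned by products of pairings.

**(F2) Vust's theorem** (Kraft and Procesi, 1979). Let $e\in\operatorname{End}W$ be nilpotent. The commutant on $W^{\otimes k}$ of its centraliser in $GL(W)$ is generated by the permutations and the copies of $e$ acting on single factors.

**(F3) Nilpotent orbits** (Collingwood and McGovern, 1993; Jantzen, 2004). Skew-adjoint nilpotent operators are conjugate under $G(W)$ exactly when they have the same Jordan type. Their orbits have even dimension.

Let the form have symmetry $\varepsilon=\pm1$. An $\mathfrak{sl}_2$-triple containing $e$ gives an orthogonal decomposition $W=\bigoplus_i\operatorname{Sym}^{i-1}(\mathbb C^2)\otimes F_i$, where $F_i$ has a non-degenerate form of symmetry $(-1)^{i-1}\varepsilon$. The centraliser $G(W)_e$ is the semidirect product of $\prod_iG(F_i)$ and a connected normal unipotent subgroup. If the form and $e$ are real, the decomposition can be chosen over $\mathbb R$.

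**(F4) Reductive group actions.** Let a reductive group act on a vector space. Two points at which all invariant polynomials agree have orbit closures that meet. If the orbit closure of $z$ meets a closed stable subset, some one-parameter subgroup takes $z$ to a limit in that subset (Kempf, 1978). An equivariant morphism from a closed stable subvariety to a representation extends to an equivariant polynomial map on the whole space.

**(F5) Collapsing** (Kempf, 1976). Let $G$ be connected and reductive. Suppose that a subspace $U$ of a $G$-module is stable under a parabolic subgroup whose unipotent radical acts trivially on $U$. Then $GU$ is closed, normal and Cohen–Macaulay.

## Appendix B. The Components of the Kraft–Procesi Variety

### B.1 Some Preliminary Material

Let $\beta$ be a non-degenerate form on $V$ with $\beta(y,x)=\varepsilon\beta(x,y)$, and let $e$ be nilpotent and skew-adjoint. For $j\ge0$, put
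$$\beta_j(x,y)=\beta(e^jx,y),\qquad V_j=V/\ker e^j,\qquad r_j=\dim V_j .$$
Then $\beta_j$ is a non-degenerate form on $V_j$ of symmetry $\varepsilon_j=(-1)^j\varepsilon$. Call $j$ *orthogonal* if $\varepsilon_j=1$, and *symplectic* otherwise. The number of Jordan blocks of $e$ of size $j\ge1$ is $m_j=r_{j-1}-2r_j+r_{j+1}$. Define
$$M=\bigoplus_{j\ge1}\operatorname{Hom}(V_{j-1},V_j),\qquad K=\prod_{j\ge1}G(V_j),\qquad D=\dim M-\dim K .$$
The group $G(V)\times K$ acts on $M$.

For $z=(X_j)\in M$, define adjoints by $\beta_{j-1}(X_j^*u,v)=\beta_j(u,X_jv)$. The operators $X_j^*X_j$ and $X_jX_j^*$ are skew-adjoint. Hence $\omega(z,z')=\sum_j\operatorname{tr}(X_j^*X_j')$ is an invariant symplectic form on $M$.

The moment map for $K$ is given by $\langle\mu(z),\xi\rangle=\omega(z,\xi z)$ for $\xi\in\mathfrak k=\operatorname{Lie}K$. Its zero fibre $Z$ has the equations
$$X_jX_j^*=X_{j+1}^*X_{j+1}\qquad(j\ge1).\tag{3}$$
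We have $\ker d\mu_z=(\mathfrak kz)^\perp$, and $\mathfrak kz$ is isotropic when $z\in Z$.

The natural projections $p_j:V_{j-1}\to V_j$ have adjoints induced by $e$. They therefore form a point $p\in Z$.

For $z\in Z$, write $\theta_j=X_{j+1}^*X_{j+1}$ and $\Pi_j=X_j\cdots X_1$.

**Lemma B.1.** *Let $z\in Z$.*

1. *Each $\theta_j$ is nilpotent. For $i\le j$, every composite of the $X$'s and $X^*$'s from $V_i$ to $V_j$ has the form $\theta_j^aX_j\cdots X_{i+1}$.*
2. *$\beta_j(\Pi_jx,\Pi_jy)=\beta(\theta_0^jx,y)$.*
3. *The value at $z$ of a $K$-invariant polynomial depends only on $\theta_0$.*

*Proof.* By (3), $X_j\theta_{j-1}=\theta_jX_j$ and $X_j^*\theta_j=\theta_{j-1}X_j^*$. In a composite, repeatedly replace an adjacent pair $XX^*$ or $X^*X$ by $\theta$, and move it to the left. This gives the stated form. Nilpotence follows by descending induction from $\theta_{j-1}^{a+1}=X_j^*\theta_j^aX_j$.

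Part 2 follows by induction from $\beta_j(\Pi_jx,\Pi_jy)=\beta_{j-1}(\Pi_{j-1}\theta_0x,\Pi_{j-1}y)$.

By polarisation and (F1), the $K$-invariants are generated by traces of closed composites and by matrix entries of composites from $V$ to $V$. By part 1, the former vanish on $Z$ and the latter are entries of powers of $\theta_0$. ∎

### B.2 The Strata

The *type* of $z\in Z$ is the sequence $r'_j=\operatorname{rank}\theta_0^j$. Lemma B.1 gives $r'_j\le r_j$. Let $Z(r')$ be the set of points of type $r'$. The set $Z^0=Z(r)$ is open in $Z$.

For each type that occurs, fix orthogonal decompositions $V_j=V_j'\oplus U_j$ with $\dim V'_j=r'_j$. This is possible because $r'_j$ is even for symplectic $j$. Let $M'\subseteq M$ be the subspace built from the $V'_j$, and put $Z'^0=Z(r')\cap M'$. This is the analogue of $Z^0$ for a nilpotent operator of type $r'$. Finally, put
$$h(r)=\dim M-2\dim K=\sum_{j\ge1}r_{j-1}r_j-\sum_{j\ge1}r_j(r_j-\varepsilon_j).$$

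**Lemma B.2.**

1. *$Z^0$ is the $(G(V)\times K)$-orbit of $p$, and points of $Z^0$ with the same $\theta_0$ are $K$-conjugate. The scheme $Z$ is smooth of dimension $D$ along $Z^0$, and $\omega$ has rank $h(r)$ on its tangent spaces there.*
2. *If $z\in Z(r')$, then $\overline{Kz}$ contains a point $z'\in Z'^0$. The orbit $Kz'$ is closed, and the stabiliser of $z'$ in $K$ is $L=\prod_jG(U_j)$.*

*Proof.* 1. Let $z\in Z^0$. By (F3) we may assume $\theta_0=e$. By Lemma B.1, $\Pi_j$ is onto, has kernel $\ker e^j$, and induces an isometry of $V_j$. These isometries carry $p$ to $z$.

Since every $\Pi_j$ is onto, the stabiliser of $z$ in $K$ is trivial. Thus $\mu$ is a submersion at $z$. The tangent space is $(\mathfrak kz)^\perp$, and the radical of $\omega$ on it is $\mathfrak kz$.

2. Choose $z'\in Z'^0$ with the same $\theta_0$ as $z$. By Lemma B.1 and (F4), the two orbit closures meet. It remains to examine $z'$.

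A point of $\overline{Kz'}$ has the same $\theta_0$ and satisfies $\operatorname{rank}X_j\le r_j'$. By Lemma B.1, $\operatorname{im}X_j=\operatorname{im}\Pi_j$ is then non-degenerate of dimension $r'_j$. By Witt's theorem, we may move it to $V'_j$. Now $X_j^*U_j=0$, and
$$X_{j+1}^*V_{j+1}=X_{j+1}^*\Pi_{j+1}V=\Pi_j\theta_0V\subseteq V'_j,$$
so $X_{j+1}U_j=0$. The point therefore lies in $Z'^0$, and it is conjugate to $z'$ by part 1. Hence $Kz'$ is closed.

An element of $K$ fixes $z'$ exactly when it fixes every $V'_j=\operatorname{im}\Pi_j$ pointwise. This gives the stabiliser. ∎

**Lemma B.3.** *With $\Delta=h(r)-h(r')$, we have $\dim Z(r')\le D-\Delta/2$.*

*Proof.* Let $z\in Z(r')$. By Lemma B.2 and (F4), after conjugating $z$ there is a one-parameter subgroup $\lambda$ of $K$ that takes $z$ to a limit in $Z'^0$. It fixes this limit, so it lies in $L$. As $L$ fixes $M'$ pointwise, we may also assume that $\lambda$ lies in a fixed maximal torus of $L$.

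Then $z\in Z'^0+M_+$, where $M_+$ is the sum of the positive weight spaces of $\lambda$. Only finitely many subspaces $M_+$ arise. It therefore suffices to bound $\dim KZ_1$ for an irreducible component $Z_1$ of $Z\cap(Z'^0+M_+)$.

For general $y\in Z_1$, this dimension is that of $\mathfrak ky+T_yZ_1$. Both summands lie in $(\mathfrak ky)^\perp$. Hence the rank of $\omega$ on the sum equals its rank on $T_yZ_1$. By weights, $M_+$ is orthogonal to $M'+M_+$. So this rank is at most the rank on a tangent space of $Z'^0$, which is $h(r')$.

A subspace of $M$ on which $\omega$ has rank $\rho$ has dimension at most $(\dim M+\rho)/2$. Finally, $(\dim M+h(r'))/2=D-\Delta/2$. ∎

Put $d_j=\dim U_j=r_j-r'_j$. The Jordan multiplicities for the type $r'$ are
$$m'_j=m_j+2d_j-d_{j-1}-d_{j+1}\ge0.\tag{4}$$

**Lemma B.4.** *If $r'\ne r$, then $\Delta\ge2$. If $\Delta=2$, one of the following holds.*

- *(a) One orthogonal index has $d_j=1$, and all other $d_j$ vanish.*
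- *(b) There is an interval of $2s-1$ indices, with $s\ge1$ and symplectic endpoints, on which $d_j=2$ and $m_j=0$. The two adjacent indices have $d_j\le1$, and all other $d_j$ vanish.*

*Proof.* Set $d_j=0$ for $j\le0$, and let $\varphi(x)=x(x+1)/2$. Expanding $h(r)-h(r-d)$ gives
$$\Delta=\sum_jm_jd_j+\tfrac12\sum_j(d_j-d_{j-1})^2+\sum_j\varepsilon_jd_j=\sum_jm_jd_j+\sum_{i\text{ orthogonal}}\psi_i,$$
where $\psi_i=\varphi(d_i-d_{i-1})+\varphi(d_i-d_{i+1})$. On the integers, $\varphi$ is $0$ at $0,-1$, is $1$ at $1,-2$, and is at least $3$ elsewhere. Also, $d_j$ is even for symplectic $j$.

If all symplectic $d_j$ vanish, then $\psi_i=2\varphi(d_i)$. So $\Delta\ge2$, and equality gives (a).

Otherwise, at least two orthogonal indices $i$ have $d_{i-1}\ne d_{i+1}$. At such an index, the two arguments of $\varphi$ are distinct and have the same parity. Thus $\psi_i\ge1$, with equality only for the pairs $\{0,-2\}$ and $\{1,-1\}$. Hence $\Delta\ge2$.

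Suppose that $\Delta=2$. Then there are exactly two such indices, and all other terms in the sum vanish. The symplectic $d_j$ therefore rise once from $0$ to $2$ and fall once back to $0$. At the two jumps we have $d_i\le1$, and beyond them $d_i=0$. Between them $m_j=0$, and an orthogonal index has $d_i\in\{1,2\}$. The value $1$ is excluded by (4). ∎

In particular, $\dim(Z\setminus Z^0)<D$.

### B.3 Separating the Components

Call $j\ge1$ *critical* if it is symplectic, $r_j>0$ and $m_j=0$. Then $W_j=V_{j-1}\oplus V_{j+1}$ is an orthogonal space of dimension $2r_j$. The $j$-th equation in (3) says that
$$Y_j=(X_j^*,X_{j+1}):V_j\to W_j$$
has isotropic image.

The maximal isotropic subspaces of $W_j$ form two families. Let $\Lambda_j^\pm$ be the set of maps $V_j\to W_j$ whose image lies in a member of the family $\pm$. An injective map with isotropic image belongs to exactly one of these sets. A non-injective one belongs to both.

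Apply (F5) to $SO(W_j)$ and the space of maps into one maximal isotropic subspace. It shows that $\Lambda_j^\pm$ is a Cohen–Macaulay variety. Its dimension is $r_j^2+\binom{r_j}2$, so its codimension is $\binom{r_j+1}2=\dim G(V_j)$.

Let $\tau$ be a choice of sign at each critical index. No two critical indices are adjacent, so the maps $Y_j$ involve disjoint sets of variables. The conditions $Y_j\in\Lambda_j^{\tau_j}$ therefore define a Cohen–Macaulay subvariety $M^\tau\subseteq M$. Let $Z^\tau\subseteq M^\tau$ be the subscheme cut out by the equations (3) at the non-critical indices. As a set, $Z=\bigcup_\tau Z^\tau$.

**Lemma B.5.** *Each $Z^\tau$ is reduced and Cohen–Macaulay of pure dimension $D$, and it is smooth along $Z^0$. If $\tau\ne\tau'$, then $\dim(Z^\tau\cap Z^{\tau'})<D$.*

*Proof.* The scheme $Z^\tau$ is defined in $M^\tau$ by $\dim M^\tau-D$ equations. It lies in $Z$, so its dimension is at most $D$. It is therefore Cohen–Macaulay of pure dimension $D$.

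Along $Z^0$, it is a closed subscheme of full dimension in a smooth scheme, so it is smooth. Thus it is generically reduced, and hence reduced.

On $Z^0$ every $X_j^*$ is injective, and so is every $Y_j$. Hence $Z^\tau\cap Z^{\tau'}$ misses $Z^0$. ∎

**Lemma B.6.** *Suppose that $z\in Z$ has reductive stabiliser $L$ in $K$. Let $S=(\mathfrak kz)^\perp/\mathfrak kz$, and let $\mu_S$ be the moment map for $L$ on $S$. The reduced analytic germ of $Z$ at $z$ is the product of a smooth germ and the reduced germ of $\mu_S^{-1}(0)$ at $0$.*

*Proof.* Choose $L$-stable decompositions $\mathfrak k=\mathfrak l\oplus\mathfrak m$ and $M=\mathfrak kz\oplus I\oplus S$. Here $I$ is isotropic and dual to $\mathfrak kz$, and $S$ is orthogonal to both. The map
$$\mathfrak m\times I\times S\to M,\qquad(\xi,y,v)\mapsto\exp(\xi)(z+y+v)$$
is a local analytic isomorphism. In these coordinates, $Z$ is given by $\mu(z+y+v)=0$.

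For $\xi\in\mathfrak m$, the linear term of $\langle\mu(z+y+v),\xi\rangle$ is $2\omega(y,\xi z)$. By the implicit function theorem, these equations determine $y$ as an analytic function of $v$. For $\xi\in\mathfrak l$, we have exactly $\langle\mu(z+y+v),\xi\rangle=\omega(v,\xi v)$. ∎

**Theorem B.7.** *Each $Z^\tau$ is normal and irreducible. Hence every irreducible component of $Z$ is normal and Cohen–Macaulay.*

*Proof.* Since $Z^\tau$ is a cone, it is connected, so normality implies irreducibility.

By Serre's criterion and Lemma B.5, it is enough to prove normality outside a subset of codimension two. Strata with $\Delta\ge3$ have dimension at most $D-2$ by Lemma B.3. We need only consider a point $z$ with $\Delta=2$.

The non-normal locus of $Z^\tau$ is closed and $K^\circ$-stable, and $\overline{K^\circ z}$ meets the orbit $Kz'$ of Lemma B.2. It therefore suffices to prove normality at the points of $Kz'\cap Z^\tau$. As $K$ permutes the $Z^\tau$, we may take the point to be $z'$.

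In case (a) of Lemma B.4, the stabiliser $L$ is finite. Then $Z$ is smooth at $z'$, and so is $Z^\tau$. We now assume case (b), where $L^\circ=Sp(2)^s\times SO(2)^{s-1}$.

*Step 1: the slice.* As $L$-modules, $M\cong S\oplus(\mathfrak k/\mathfrak l)\oplus(\mathfrak k/\mathfrak l)^*$. Up to trivial summands, $\mathfrak k/\mathfrak l\cong\bigoplus_jU_j^{\oplus r'_j}$. Expanding $M$ gives, again up to trivial summands,
$$S\cong\bigoplus_j(U_{j-1}\otimes U_j)\oplus\bigoplus_jU_j^{\oplus m'_j}.$$
By (4) and (b), the non-trivial part of $S$ as an $L^\circ$-module is
$$\bigoplus_{i=1}^s\mathbb C_i^2\otimes(O_{i-1}\oplus O_i).$$
Here $\mathbb C_i^2$ is the standard module of the $i$-th $Sp(2)$. For $0<i<s$, the plane $O_i$ is the standard module of the $i$-th $SO(2)$. The planes $O_0$ and $O_s$ are trivial.

Any two invariant symplectic forms on a module are equivalent. Indeed, they differ by an invertible self-adjoint equivariant operator, which has a square root that is a polynomial in it. We may therefore use the tensor product form.

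In isotropic bases of the $O_i$, the $i$-th summand has coordinates $x_i^\pm,y_i^\pm\in\mathbb C^2$. The equations $\mu_S=0$ become
$$x_i^+x_i^-+y_i^+y_i^-=0\ \text{ in }\operatorname{Sym}^2\mathbb C^2\qquad(1\le i\le s),\tag{5}$$
$$\det(y_i^+,y_i^-)+\det(x_{i+1}^+,x_{i+1}^-)=0\qquad(1\le i<s).\tag{6}$$

*Step 2: the branches.* By unique factorisation of binary forms, the solution set of one equation (5) is $C\cup C'$. Here $C$ consists of the points
$$(x^+,y^+,x^-,y^-)=(a_1u,\ a_2u,\ a_2v,\ -a_1v),\qquad a_1,a_2\in\mathbb C,\quad u,v\in\mathbb C^2,$$
and $C'$ is obtained by interchanging $y^+$ and $y^-$.

The variety $C$ is the cone of $2\times4$ matrices of rank at most one. It is Cohen–Macaulay of dimension $5$, and smooth away from $0$. Put
$$\kappa=\det(x^+,x^-)=a_1a_2\det(u,v).$$
Then $\det(y^+,y^-)$ equals $-\kappa$ on $C$ and $\kappa$ on $C'$.

Once $C$ or $C'$ is chosen for each $i$, the equations (6) read $\kappa_{i+1}=\pm\kappa_i$. Rescaling the factors removes the signs. The solution set of (5) and (6) is thus a union of $2^s$ copies of
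$$Q_s=\{(c_1,\dots,c_s)\in C^s:\ \kappa(c_1)=\dots=\kappa(c_s)\}.$$

We claim that $Q_s$ is normal. All fibres of $\kappa$ have dimension $4$, so $\dim Q_s\le4s+1$. Being cut out of $C^s$ by $s-1$ equations, $Q_s$ is Cohen–Macaulay of pure dimension $4s+1$.

The function $\kappa$ is a submersion on $C$ outside the subset $C_0$ where at least two of $a_1$, $a_2$ and $\det(u,v)$ vanish. This subset has dimension $3$ and lies in $\kappa^{-1}(0)$. The scheme $Q_s$ is smooth wherever no $c_i$ lies in $C_0$. Its singular locus therefore has dimension at most $3+4(s-1)=4s-1$. The claim follows from Serre's criterion.

By Lemma B.6, the analytic germ of $Z$ at $z'$ has at most $2^s$ irreducible branches. Each is normal of dimension $D$.

*Step 3: counting.* The $s$ symplectic indices in (b) are critical. At $z'$, each of the corresponding maps $Y_j$ kills $U_j\ne0$. Hence $z'$ lies on all $2^s$ varieties $Z^{\tau'}$ obtained from $Z^\tau$ by changing signs at these indices.

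By Lemma B.5, the germ of each such variety is a non-empty union of branches, and no two of them share a branch. Each is therefore a single branch. Thus $Z^\tau$ is analytically normal at $z'$, and hence normal. ∎

## Appendix C. A First Fundamental Theorem for Nilpotent Centralisers

We keep the notation of Appendix B and put $H=G(V)_e^\circ$. Suppose that $g\in G(V)_e$ has components $g_i\in G(F_i)$ as in (F3). Then
$$\det(g|V_j)=\prod_{i>j}\det(g_i)^{i-j}.\tag{7}$$
Taking second differences in $j$ recovers each $\det g_i$. Hence $H$ consists exactly of the $g\in G(V)_e$ that have determinant $1$ on every $V_j$.

For each orthogonal $j$, fix vectors $w_{j,1},\dots,w_{j,r_j}\in V$ that lift a basis of $V_j$.

**Theorem C.1.** *The $H$-invariant $N$-linear forms on $V$ are spanned by the forms*
$$(v_1,\dots,v_N)\longmapsto\sum_{(\pi_j)}\ \prod_{j\in A}\operatorname{sgn}\pi_j\prod_{\{x<y\}}\beta_{a_{xy}}(u_x,u_y).\tag{8}$$
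*Here $A$ is a set of orthogonal indices with $r_j>0$. There are $N$ vertices of level $0$, carrying the vectors $v_h$. For each $j\in A$, there are $r_j$ hidden vertices of level $j$, carrying the vectors $w_{j,\pi_j(h)}$ with $\pi_j\in S_{r_j}$. The last product runs over a perfect matching on these vertices, and each integer $a_{xy}$ is at least the levels of $x$ and $y$.*

*Proof.* The condition on $a_{xy}$ ensures that (8) depends on the $w_{j,h}$ only through their wedge product in $\bigwedge^{r_j}V_j$. So (8) is $H$-invariant.

Conversely, let $T$ be $H$-invariant. Put $\widetilde G=G(V)^\circ\times K^\circ$, and choose $\tau$ with $p\in Z^\tau$. By Lemma B.2 and Theorem B.7, the orbit $\widetilde Gp$ is open and dense in $Z^\tau$.

An element $(g,k)$ fixes $p$ exactly when $g$ commutes with $e$ and $k$ consists of the maps that $g$ induces on the $V_j$. The stabiliser in $\widetilde G$ is therefore $H$. Thus
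$$\Psi\big((g,k)p\big)=gT$$
defines an equivariant morphism $\widetilde Gp\to(V^*)^{\otimes N}$, which factors through $G(V)^\circ/H$.

*The map $\Psi$ extends to $Z^\tau$.* Let $\mathcal O$ be the $G(V)^\circ$-orbit of $e$. It is the quotient of $G(V)^\circ/H$ by a finite group, so the coordinates of $\Psi$ are integral over $\mathbb C[\mathcal O]$.

By (F3), the boundary of $\mathcal O$ has codimension at least two. Hence $\mathbb C[\mathcal O]$ is the coordinate ring of the normalisation of $\overline{\mathcal O}$, and it is integral over $\mathbb C[\overline{\mathcal O}]$. Pulling back along $\theta_0:Z^\tau\to\overline{\mathcal O}$ shows that the coordinates of $\Psi$ are rational functions integral over $\mathbb C[Z^\tau]$. By Theorem B.7, they are regular.

By (F4), $\Psi$ now extends to a $\widetilde G$-equivariant polynomial map on $M$, with $\Psi(p)=T$.

*Expansion in diagrams.* Regard $X_j$ as a tensor in $V_{j-1}\otimes V_j$. Polarise $\Psi(z)(v_1,\dots,v_N)$ and apply (F1) to each factor of $\widetilde G$. This writes it as a linear combination of complete contractions of the $v_h$, copies of the $X_j$, and at most one tensor $w_{j,1}\wedge\dots\wedge w_{j,r_j}$ for each orthogonal $j$.

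Each $X_j$ has two indices, so a contraction splits into closed loops and open strands. Closed loops vanish at $p$ by Lemma B.1. An open strand joins a vector $u$ of level $i$ to a vector $u'$ of level $j\ge i$. By the same lemma, its value at $p$ is
$$\pm\beta_j(e^au,u')=\pm\beta_{j+a}(u,u')$$
for some $a\ge0$. Hence $T$ is a linear combination of the forms (8). ∎

## Appendix D. Proofs of Theorems 4.4 and 4.5

### D.1 Proof of Theorem 4.4

Identify a linear map $\phi$ with the $(l+k)$-linear form
$$T(y_1,\dots,y_l,x_1,\dots,x_k)=b^{\otimes l}\big(\phi(x_1\otimes\dots\otimes x_k),\ y_1\otimes\dots\otimes y_l\big).$$
This identification is $G(b)$-equivariant. Since $b(v,B^{-1}\mathbf e_i)=v_i$, the matrix $E_\alpha$ corresponds to the form $T_\alpha$ given by (1) with arbitrary vectors at the visible vertices.

*Step 1: splitting the group.* Let $V^\lambda\subseteq\mathbb C^n$ be the generalised eigenspaces of $\sigma$. The projections $\operatorname{pr}_\lambda$ are polynomials in $\sigma$. Since $\sigma$ is an isometry, $b(V^\lambda,V^{\lambda'})=0$ unless $\lambda\lambda'=1$. The complex isometry group is therefore a direct product of factors of two kinds.

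For $\lambda\ne\pm1$, the form identifies $V^{1/\lambda}$ with the dual of $V^\lambda$. The factor acting on their sum is the centraliser of $\sigma-\lambda$ in $GL(V^\lambda)$, which is connected.

For $\eta=\pm1$, define on $V=V^\eta$
$$\beta(x,y)=b(x,y)+\eta\, b(y,x)=b(x,(1+\eta\sigma)y),\qquad e=(\sigma-\eta)(\sigma+\eta)^{-1}.$$
The form $\beta$ is non-degenerate of symmetry $\eta$. The operator $e$ is nilpotent, and it is skew-adjoint because $\sigma$ preserves $\beta$. The pair $(\beta,e)$ determines $\sigma$ and $b$ on $V$, so this factor is $G(V)_e$.

The colours $c$ with $(-1)^c=\eta$ are exactly the orthogonal indices with $r_c>0$. For these colours,
$$\ker f_c(\sigma)=\ker e^c\oplus\bigoplus_{\lambda\ne\eta}V^\lambda,\qquad \operatorname{im}f_c(\sigma)=e^cV^\eta.\tag{9}$$
Thus $\mathbb C^n/\ker f_c(\sigma)=V_c$ and $\chi_c(g)=\det(g|V_c)=\pm1$.

*Step 2: equivariance.* The two spaces in (9) are $b$-orthogonal. So if $f_c$ divides $f$, then $b(x,f(\sigma)y)$ vanishes whenever either argument lies in $\ker f_c(\sigma)$. Hence $T_\alpha$ depends on the hidden vectors of colour $c$ only through their wedge product in $\bigwedge^{n_c}V_c$. Every edge factor is $G(b)$-invariant, and therefore
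$$gT_\alpha=\chi_A(g)T_\alpha.\tag{10}$$

*Step 3: the identity component.* A form fixed by $G(b)^\circ$ is killed by its Lie algebra. It is therefore fixed by the identity component of the complex isometry group. Decompose each argument into its components in the $V^\lambda$. The form becomes a sum of products of invariants of the factors from Step 1.

Consider a factor with $\lambda\ne\pm1$. Its scalars force equal numbers of arguments in $V^\lambda$ and $V^{1/\lambda}$. By (F2), its invariants are spanned by products of pairings $b(x,\sigma^a\operatorname{pr}_\lambda y)$. Each has the form $b(x,f(\sigma)y)$ for a polynomial $f$. The order of the endpoints does not matter, because $b(y,f(\sigma)x)=b(x,\sigma f(\sigma^{-1})y)$.

For $\eta=\pm1$, apply Theorem C.1 with hidden vectors $\operatorname{pr}_\eta w_{c,h}$. Each edge contributes
$$\beta_a(\operatorname{pr}_\eta x,\operatorname{pr}_\eta y)=(-1)^ab\big(x,(1+\eta\sigma)e^a\operatorname{pr}_\eta y\big)=b(x,f(\sigma)y)$$
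for a polynomial $f$. The operator $f(\sigma)$ kills $\ker e^a$ and every $V^\lambda$ with $\lambda\ne\eta$. So $f$ is divisible by $f_c$ for each colour $c\le a$ with $(-1)^c=\eta$. These include the colours of the hidden endpoints of the edge.

Reduce each polynomial modulo $P$. This preserves the divisibility conditions, since each $f_c$ divides $P$. Each polynomial is then a linear combination of the labels permitted in Definition 4.1. Thus our form is a complex linear combination of the $T_\alpha$. The $T_\alpha$ are real, so taking real parts gives a real linear combination.

*Step 4: general $\Gamma$.* Expand a $\Gamma$-invariant form as in Step 3, and group its terms by the character $\chi_A|_\Gamma$. Eigenspaces for distinct characters are independent. By (10), the form equals the sum of the terms with trivial character. This proves the spanning statement, and part 1 follows because each $\chi_c$ is continuous with values $\pm1$.

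By (7), for a colour $c$ with $\eta=(-1)^c$,
$$\chi_c(g)=\prod_{i>c,\ i-c\text{ odd}}\det g_i,$$
where the $g_i$ are the components of $g$ on $V^\eta$. The spaces $F_i$ that occur here are orthogonal. By (F3), each non-zero $F_i$ has a real reflection, so the signs $\det g_i$ can be chosen independently in $G(b)$. Thus $\chi_A$ is trivial on $G(b)$ exactly when $A$ is even. This proves part 2.

The factors other than the one acting on $V^1$ have determinant $1$. Hence $\det=\chi_0$ on $G(b)$ if $0$ is a colour, and $\det=1$ otherwise. A character is trivial on $G(b)\cap SL(n)$ exactly when it equals $1$ or $\det$. This proves part 3. ∎

### D.2 Proof of Theorem 4.5

The listed maps are equivariant by Theorem 4.4. For the converse we complexify, and take real parts at the end.

Let $q:V\to\bar V=V/R$ be the projection, and let $Q=\{g\in GL(V):qg=q\}$. The group $Q$ is connected and preserves $b$. Since $\Gamma\supseteq G(b)^\circ$, every $\Gamma$-equivariant map $\phi$ is fixed by $Q$.

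The $GL(V)$-orbit of $q$ is the set of surjections in $\operatorname{Hom}(V,\bar V)$. Its complement has codimension $\dim R+1\ge2$. So $g\cdot q\mapsto g\cdot\phi$ extends to an equivariant polynomial map on $\operatorname{Hom}(V,\bar V)$, which is a sum of copies of $V^*$.

Apply (F1) for $GL(V)$ and evaluate at $q$. We find that $\phi=0$ if $l>k$. Otherwise, $\phi$ is a sum of maps (2) with arbitrary multilinear forms $T$ on $\bar V$. Thus (2) defines a surjection
$$\bigoplus_{\pi\in S_k}(\bar V^*)^{\otimes(k-l)}\longrightarrow\operatorname{Hom}_Q(V^{\otimes k},V^{\otimes l}).$$
It is equivariant for the reductive group $\operatorname{Stab}(R)/Q=GL(\bar V)$, so it has an equivariant section. Hence $\phi$ has a $\bar\Gamma$-invariant preimage. Since $\bar\Gamma\supseteq G(\bar b)^\circ$, Theorem 4.4 applies to each component of that preimage. ∎

## Appendix E. Examples

### E.1 $O(n)$, $SO(n)$ and $Sp(n)$

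If $B$ is the identity, then $P=t-1$ and every label is $1$. The only colour is $0$, with $n_0=n$. The diagrams with $A=\varnothing$ give Pearce-Crump's matrices for $O(n)$. When $A=\{0\}$, an edge between two hidden vertices makes (1) vanish. The remaining diagrams give, up to sign, his additional matrices for $SO(n)$.

If $B$ is the standard symplectic matrix, then $P=t+1$ and there are no colours. We obtain his matrices for $Sp(n)$ up to sign.

### E.2 A Layer That Requires Hidden Vertices

Let $\omega$ be the standard symplectic form on $\mathbb R^8=\mathbb R^4\oplus(\mathbb R^4)^*$. Let $e=\operatorname{diag}(X,-X^\top)$, where $X$ is nilpotent of Jordan type $(3,1)$. Put $b(x,y)=\omega(x,(1-e)y)$.

Then $\sigma=-(1-e)^{-1}(1+e)$ has the single eigenvalue $-1$, with Jordan type $(3,3,1,1)$. The only colour is $1$, with $n_1=4$, and the set $\{1\}$ is even.

Take $k=l=2$, and join each visible vertex to a hidden vertex by an edge labelled $t+1$. This gives a $G(b)$-equivariant layer. Its form $T$ is a non-zero alternating $4$-form that vanishes whenever an argument lies in $\ker e$.

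Suppose that $T$ were in the span of the diagrams without hidden vertices. Put $\gamma=\omega(e^2\cdot,\cdot)$. The form $\omega(e\cdot,\cdot)$ is symmetric, and $\gamma\wedge\gamma=0$ because $\gamma$ has rank $2$. Antisymmetrising would therefore give
$$T=a_1\,\omega\wedge\omega+a_2\,\omega\wedge\gamma .$$
Contracting with $v\in\ker e$ gives $\iota_v\omega\wedge(2a_1\omega+a_2\gamma)=0$. The covectors $\iota_v\omega$ fill a space of dimension $4$. The covectors that divide a non-zero $2$-form span a space of dimension at most $2$. So $2a_1\omega+a_2\gamma=0$, which forces $T=0$, a contradiction.

### E.3 Non-Normal Orbit Closures

The same failure occurs for every nilpotent $e$ whose complex $G(V)$-orbit $\mathcal O$ has a non-normal closure.

Suppose that the forms (8) with $A=\varnothing$ spanned the $G(V)_e$-invariants for every $N$. These forms are polynomial in $e$, so every equivariant morphism $\mathcal O\to(V^*)^{\otimes N}$ would extend to $\overline{\mathcal O}$. The coordinates of such morphisms span $\mathbb C[\mathcal O]$, because every irreducible $G(V)$-module occurs in a tensor power of $V$. Thus $\mathbb C[\overline{\mathcal O}]=\mathbb C[\mathcal O]$, and $\overline{\mathcal O}$ would be normal.

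So spanning fails for some $N$, and $N$ is even because $-1\in G(V)_e$. In every case excluded by the normality hypothesis of Luo and Xiao, hidden vertices are therefore needed for some $k=l$.
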